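\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\spin}{\boldsymbol{\sigma}}
\newcommand{\mgn}{\mathfrak{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\OP}{O_{\PP}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sharp error bounds and universality for the overlap of a low temperature spherical spin glass with a microscopic external field}
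\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the overlap between a spin and the external field in the 2-spin spherical Sherrington--Kirkpatrick model, at a fixed temperature $T<1$ and field strength $h=HN^{-1/2}$ with $H$ fixed. For GOE couplings and a Gaussian field, Collins-Woodfin proved that the rescaled overlap has the moment generating function of a Gaussian plus a two-valued variable, up to an error of at most about $N^{-1/21}$. We determine the true size of the error in this setting. For $N^{-1/3}\le\delta\le c$, it exceeds $\delta$ with probability comparable to $N^{-2/3}\delta^{-2}$, both for the generating function and in total variation. We also identify the limit law of the $N^{-1/3}$ correction and expand the generating function to every order. Keeping the field Gaussian and independent of the couplings, we then characterize the coupling matrices for which the formula is asymptotically valid. For a Wigner matrix with off-diagonal entries distributed as $\zeta/\sqrt N$, this happens if and only if $x^4\PP(|\zeta|\ge x)\to0$. The proofs use a real Gaussian representation of the Gibbs measure and a two-sided estimate for the top eigenvalue gap.
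\end{abstract}

\section{Introduction}

\subsection{Model and notation}

Given a real symmetric $N\times N$ matrix $M$ and a vector $\bg\in\R^N$, the 2-spin spherical Sherrington--Kirkpatrick (SSK) model has Hamiltonian
\begin{equation}
\mathcal H(\spin)=-\tfrac12\,\spin\cdot M\spin-h\,\bg\cdot\spin,\qquad \spin\in\R^N,\quad \|\spin\|=\sqrt N .
\end{equation}
Its Gibbs measure at temperature $T=1/\beta$ has density proportional to $e^{-\beta\mathcal H}$ with respect to the uniform measure on the sphere. Throughout the paper,
\[
0<T<1\ \text{ and }\ H\ge0\ \text{ are fixed},\qquad h=HN^{-1/2}.
\]
We write $\langle\cdot\rangle$ for the Gibbs average, $\langle\cdot\rangle_0$ for the Gibbs average with the same $M$ and $h=0$, and $\PP,\EE$ for the randomness of $(M,\bg)$.

The \emph{Gaussian model} is the case where $M$ is a GOE matrix, with $\Var M_{ij}=(1+\delta_{ij})/N$, and $\bg$ is an independent standard Gaussian vector. We call $M$ a \emph{Wigner matrix} if the variables $\sqrt N M_{ij}$, $i\le j$, are independent, those with $i<j$ are copies of a centered variable $\zeta$ of variance one, and those with $i=j$ are copies of a centered variable of finite variance. Neither law depends on $N$.

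Our subject is the overlap with the external field and its rescaling,
\begin{equation}
\mgn=\frac{\bg\cdot\spin}{N},\qquad X=\sqrt N\,\mgn .
\end{equation}
The Gibbs law of $X$ is denoted by $\mu_N$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $M$, and let $\bu_1,\dots,\bu_N$ be orthonormal eigenvectors, chosen as functions of $M$. We set
\[
n_j=\bg\cdot\bu_j,\qquad a_j=N^{2/3}(\lambda_j-2).
\]
If $\bg$ is standard Gaussian and independent of $M$, then so is $(n_1,\dots,n_N)$. The positive constants $c,C$ do not depend on $N$ and may change from line to line. We write $U_N=\OP(v_N)$ when $U_N/v_N$ is tight as $N\to\infty$.

\subsection{Background}

Kosterlitz, Thouless and Jones \cite{KTJ} introduced the SSK model and wrote its partition function as a contour integral. Baik and Lee \cite{BL} combined that integral with random matrix theory to find the fluctuations of the free energy at $h=0$. Also at $h=0$, the overlap of two replicas is close to $\pm(1-T)$ when $T<1$ \cite{PT}. Its fluctuations were found by Nguyen and Sosoe \cite{NS} at high temperature, by Landon and Sosoe \cite{LS1} at low temperature, and by Du and Huang \cite{DH} at the critical point.

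Vanishing fields were studied by Landon and Sosoe \cite{LS2} and by Baik, Collins-Woodfin, Le Doussal and Wu \cite{BCLW}; see \cite{CL} for recent work on the free energy. At the microscopic scale $h\sim N^{-1/2}$, the authors of \cite{BCLW} predicted that $X$ behaves like the sum of a Gaussian and an independent two-valued variable. To state this, put
\begin{equation}\label{eq:Phi}
\Phi(\xi;r,q)=e^{r(H\xi+T\xi^2/2)}\,\frac{\cosh\big((\beta H+\xi)n_1\sqrt q\big)}{\cosh\big(\beta Hn_1\sqrt q\big)},\qquad \Phi(\xi)=\Phi(\xi;1,1-T).
\end{equation}
Collins-Woodfin \cite[Theorem 2.1]{CW} proved the prediction for the Gaussian model: for bounded $\xi$ and small $\ep>0$,
\begin{equation}\label{eq:CW}
\langle e^{\xi X}\rangle=\Phi(\xi)\big(1+O(N^{-\frac1{21}+\frac\ep7})\big)\quad\text{with probability at least }1-N^{-\ep/10}.
\end{equation}
We know of no later improvement of \eqref{eq:CW} in the literature.

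For non-Gaussian couplings, Sawhney and Sellke \cite{SS} found the moment conditions that govern universality of the limiting free energy, and Kim and Lee \cite{KL} treated free energy fluctuations for heavy tails. Banerjee and Jana \cite{BJ} showed that the law of the replica overlap changes for certain other spectra of $M$.

\subsection{Scope and organization}

We find the optimal relation between the error and the probability in \eqref{eq:CW} for the Gaussian model, and we compute the corrections to $\Phi$. For an independent Gaussian field, we also determine exactly which couplings lead to the leading term $\Phi$. We do not let $T$ or $H$ vary with $N$.

Section \ref{sec:results} states the results. Section \ref{sec:prelim} contains the representation of the Gibbs measure and the random matrix estimates. Section \ref{sec:proof} proves the expansion and the results for the Gaussian model, using two integral estimates that are established in Section \ref{sec:int}. Section \ref{sec:univ} treats other couplings and fields.

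\section{Summary of main theorems}\label{sec:results}

Let $\bar\mu_N$ be the probability measure with moment generating function $\Phi$. It is the convolution of the Gaussian law of mean $H$ and variance $T$ with the law on the points $\pm n_1\sqrt{1-T}$ whose weights are proportional to $e^{\pm\beta Hn_1\sqrt{1-T}}$. Fix $K>0$. The symbol $D_N$ stands for either one of
\begin{equation}
D_N^{\rm mgf}=\sup_{-K\le\xi\le K}\Big|\frac{\langle e^{\xi X}\rangle}{\Phi(\xi)}-1\Big|,\qquad
D_N^{\rm tv}=\sup_{A\text{ Borel}}|\mu_N(A)-\bar\mu_N(A)| .
\end{equation}
Let $\alpha_1>\alpha_2>\cdots$ be the GOE Airy point process, and let $\nu_1,\nu_2,\dots$ be i.i.d.\ standard Gaussians independent of it. Define
\begin{equation}\label{eq:Xi}
\Xi'=\lim_{y\to\infty}\Big\{\sum_{j\ge2}\nu_j^2\Big(\frac1{\alpha_1-\alpha_j}+\frac{\alpha_j}{\alpha_j^2+y^2}\Big)-\sqrt{y/2}\Big\},
\end{equation}
and define $\Xi$ in the same way with $\nu_j^2$ replaced by $1$. We will see that both limits exist in probability.

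\begin{theorem}\label{thm:sharp}
Consider the Gaussian model.
\begin{enumerate}
\item[(a)] There are $c,C>0$, depending only on $T,H,K$, such that for all large $N$ and all $N^{-1/3}\le\delta\le c$,
\begin{equation}\label{eq:sharp}
\frac{c}{N^{2/3}\delta^2}\le\PP(D_N>\delta)\le\frac{C}{N^{2/3}\delta^2}.
\end{equation}
\item[(b)] Let $f(t)=t\nu_1\sqrt{1-T}\,\tanh(t\nu_1\sqrt{1-T})$. For each real $\xi$,
\[
N^{1/3}\Big(\frac{\langle e^{\xi X}\rangle}{\Phi(\xi)}-1\Big)\ \Rightarrow\ \Big(H\xi+\frac{T\xi^2}2\Big)\Xi'-\frac{T}{2(1-T)}\big(f(\beta H+\xi)-f(\beta H)\big)\,\Xi .
\]
\end{enumerate}
\end{theorem}

Thus the error has exact order $N^{-1/3}$. For $0<\ep<1/3$, it exceeds $N^{-1/3+\ep}$ with probability of exact order $N^{-2\ep}$.

Behind this theorem is an estimate for a single disorder sample. If $\lambda_1>\lambda_2$, let
\begin{gather}
w_j=\frac1{N(\lambda_1-\lambda_j)},\qquad s_l=\sum_{j=2}^Nw_j^l,\qquad r_l=\sum_{j=2}^Nn_j^2w_j^l,\qquad q_N=1-Ts_1,\\
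\kappa_N=|s_1-1|+|r_1-1|+\sqrt{s_2}+\sqrt{r_2},\qquad \theta_N=(1+|n_1|)\,\kappa_N .
\end{gather}
If $\lambda_1=\lambda_2$, set $s_1=\kappa_N=\theta_N=\infty$. For complex $t$, let
\[
\phi_t(q)=q^{-1/2}\cosh(tn_1\sqrt q)\quad(q>0),\qquad \phi_t(q)=0\quad(q\le0).
\]
Define polynomials $b_j(t)$ and functions $J_k(t)$ by
\begin{equation}\label{eq:bj}
\sum_{j\ge0}b_j(t)x^j=\exp\Big(\sum_{l\ge2}\frac{(-2Tx)^l}{2l}s_l+\frac{Tt^2}2\sum_{l\ge1}(-2Tx)^lr_{l+1}\Big),\qquad
J_k(t)=\sum_{j=0}^{k-1}b_j(t)\,\phi_t^{(j)}(q_N).
\end{equation}
For example, $b_0=1$ and $b_1(t)=-T^2t^2r_2$.

\begin{theorem}\label{thm:exp}
For every integer $k\ge1$ there are $c,C>0$, depending only on $T,H,K,k$, with the following property. Let $M$ be any real symmetric matrix and $\bg$ any vector such that $\theta_N\le c$. Then $D_N\le C\theta_N$, and for all complex $\xi$ with $|\xi|\le K$,
\begin{align}
\Big|\langle e^{\xi X}\rangle-e^{r_1(H\xi+T\xi^2/2)}\frac{J_k(\beta H+\xi)}{J_k(\beta H)}\Big|&\le C\theta_N^k\,\Phi(\re\xi),\label{eq:allorders}\\
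\big|\langle e^{\xi X}\rangle-\Phi(\xi;r_1,q_N)\big|&\le C\theta_N^2\,\Phi(\re\xi).\label{eq:second}
\end{align}
\end{theorem}

In the Gaussian model $\theta_N=\OP(N^{-1/3})$, by Lemma \ref{lem:event}, so the remainder in \eqref{eq:allorders} is $\OP(N^{-k/3})$. By \eqref{eq:second}, replacing the parameters $(1,1-T)$ with their sample values $(r_1,q_N)$ already reduces the error to $\OP(N^{-2/3})$.

The next two theorems describe the range of validity of the leading term.

\begin{theorem}\label{thm:criterion}
Let $M=M_N$ be any sequence of random real symmetric matrices, and let $\bg$ be a standard Gaussian vector independent of $M$. The following statements are equivalent, where all limits are in probability.
\begin{enumerate}
\item[(i)] $\langle e^{\xi X}\rangle/\Phi(\xi)\to1$ for every real $\xi$.
\item[(ii)] $D_N^{\rm tv}\to0$.
\item[(iii)] $N(\lambda_1-\lambda_2)\to\infty$ and $\frac1N\sum_{j\ge2}(\lambda_1-\lambda_j)^{-1}\to1$.
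\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:wigner}
Let $M$ be a Wigner matrix. If $\bg$ is an independent standard Gaussian vector, then the statements in Theorem \ref{thm:criterion} hold if and only if
\begin{equation}\label{eq:tail}
\lim_{x\to\infty}x^4\,\PP(|\zeta|\ge x)=0 .
\end{equation}
Moreover, $\theta_N$ and $D_N$ are $\OP(N^{-1/3+\ep})$ for every $\ep>0$ in each of the following cases:
\begin{enumerate}
\item[(1)] \eqref{eq:tail} holds and $\bg$ is an independent standard Gaussian vector;
\item[(2)] \eqref{eq:tail} holds, $\zeta$ has a symmetric law, and $\bg=(1,\dots,1)$;
\item[(3)] the entries have finite moments of all orders, $\Var M_{11}=1/N$, and $\bg$ is any deterministic vector with $\|\bg\|^2=N$.
\end{enumerate}
\end{theorem}

\subsection{Application to magnetization and susceptibility}

The magnetization is $\langle\mgn\rangle=N^{-1/2}\langle X\rangle$. For $H>0$, the susceptibility is $\langle\mgn\rangle/h=\langle X\rangle/H$. Both are described by the function
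\[
\mathfrak m(r,q)=\partial_\xi\Phi(0;r,q)=Hr+n_1\sqrt q\,\tanh(\beta Hn_1\sqrt q).
\]

\begin{corollary}\label{cor:mag}
For any $M$ and $\bg$ with $\theta_N\le c$, we have $\langle X\rangle=\mathfrak m(r_1,q_N)+O((1+|n_1|)\theta_N^2)$. In the Gaussian model,
\begin{equation}\label{eq:avg}
\EE\langle X\rangle=\EE\,\mathfrak m(1,1-T)+O(N^{-2/3}\log N).
\end{equation}
\end{corollary}

The correction of order $N^{-1/3}$ therefore cancels in the average over samples. We do not claim that the error in \eqref{eq:avg} is optimal.

\subsection{Comparison with the results of \cite{CW}, \cite{LS1} and \cite{LS2}}

The function $\Phi$ is due to \cite{BCLW}, and its first rigorous derivation is \eqref{eq:CW}. On the event used in \cite{CW} one has $\theta_N=O(N^{-1/3+\ep}\sqrt{\log N})$, so Theorem \ref{thm:exp} improves the exponent $1/21$ to $1/3$ on that same event. At the accuracy $\delta=N^{-1/21}$, Theorem \ref{thm:sharp} shows that the exceptional probability has order $N^{-4/7}$.

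The sample-dependent parameter $q_N$ appears in the work of Landon and Sosoe on the replica overlap. They proved that $N^{1/3}(s_1-1)$ converges in law \cite{LS1}, so $\Xi$ has the law of their limit. In a microscopic field, they computed the mean and variance of the replica overlap up to $O(N^{-2/3+\ep})$ \cite[Theorems 2.15 and 2.17]{LS2}. Estimate \eqref{eq:second} is a counterpart for the generating function of $\mgn$. Their own low temperature results on $\mgn$ concern stronger fields.

The importance of samples with a small top gap is familiar in physics \cite{FPS,PS}. Condition \eqref{eq:tail} is the criterion of Lee and Yin \cite{LY} for Tracy--Widom fluctuations, and our proof of its sufficiency uses their theorems. Its necessity needs a separate argument, since statement (iii) does not prescribe the location of $\lambda_1$.

\section{Preliminaries}\label{sec:prelim}

\subsection{A Gaussian integral representation}

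The microscopic field multiplies the zero-field Gibbs weight by $e^{\beta HX}$. Put $\Psi_N(t)=\langle e^{tX}\rangle_0$ and $\Psi(t)=e^{Tt^2/2}\cosh(tn_1\sqrt{1-T})$. Then
\begin{equation}\label{eq:tilt}
\langle e^{\xi X}\rangle=\frac{\Psi_N(\beta H+\xi)}{\Psi_N(\beta H)},\qquad \Phi(\xi)=\frac{\Psi(\beta H+\xi)}{\Psi(\beta H)} .
\end{equation}
The symmetry $\spin\mapsto-\spin$ gives $\Psi_N(t)\ge1$ for real $t$. Hence, for an independent standard Gaussian field and real $\xi$,
\begin{equation}\label{eq:expmom}
\EE\langle e^{\xi X}\rangle\le\EE\Psi_N(\beta H+\xi)=e^{(\beta H+\xi)^2/2}.
\end{equation}

The next lemma is an exact form of the classical condensation picture of spherical models \cite{BK,KTJ}: the lower modes are Gaussian, and the top mode takes up the remaining length. Suppose that $\lambda_1>\lambda_2$. On an auxiliary probability space, with probability $\bP$ and expectation $\bE$, take independent standard Gaussians $Z_2,\dots,Z_N$ and an independent fair sign $\varsigma$. Set
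\begin{equation}
Q=1-T\sum_{j\ge2}w_jZ_j^2,\qquad L=\sum_{j\ge2}\sqrt{Tw_j}\,n_jZ_j,\qquad J(t)=e^{-Tr_1t^2/2}\,\bE\big[e^{tL}\phi_t(Q)\big].
\end{equation}
Then $Q$ has mean $q_N$ and variance $2T^2s_2$, and $L$ is a centered Gaussian of variance $Tr_1$.

\begin{lemma}\label{lem:rep}
Let $y_j=\bu_j\cdot\spin/\sqrt N$. The law of $(y_1,\dots,y_N)$ under $\langle\cdot\rangle_0$ is the law of $(\varsigma\sqrt Q,\sqrt{Tw_2}Z_2,\dots,\sqrt{Tw_N}Z_N)$ under the probability measure $\phi_0(Q)\,\dd\bP/J(0)$. Consequently, for complex $t$ and $\xi$,
\begin{equation}\label{eq:rep}
\Psi_N(t)=e^{Tr_1t^2/2}\frac{J(t)}{J(0)},\qquad \langle e^{\xi X}\rangle=e^{r_1(H\xi+T\xi^2/2)}\frac{J(\beta H+\xi)}{J(\beta H)} .
\end{equation}
\end{lemma}

\begin{proof}
Since $\sum_j y_j^2=1$, the zero-field weight is proportional to $\exp(-\sum_{j\ge2}y_j^2/(2Tw_j))$. On each hemisphere $\{\pm y_1>0\}$, surface measure is $|y_1|^{-1}\dd y_2\cdots\dd y_N$. The substitution $y_j=\sqrt{Tw_j}Z_j$ proves the first claim. Now $X=\sum_j n_jy_j$ becomes $L+\varsigma n_1\sqrt Q$. Averaging over $\varsigma$ and using \eqref{eq:tilt} gives \eqref{eq:rep}.
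\end{proof}

\subsection{Estimates from random matrix theory}

\subsubsection*{Airy point process and local law}

For the GOE, $(a_1,\dots,a_k)\Rightarrow(\alpha_1,\dots,\alpha_k)$ for every $k$. The $\alpha_j$ are almost surely distinct and tend to $-\infty$; see \cite{RRV}.

Let $m(z)=\frac12(z-\sqrt{z^2-4})$ be the integral of $(z-x)^{-1}$ against the semicircle law. For fixed $y>0$,
\begin{equation}\label{eq:medge}
N^{1/3}m(2+\ii yN^{-2/3})=N^{1/3}-\sqrt{\ii y}+o(1).
\end{equation}
We use two results of Bourgade, Mody and Pain \cite[Theorem 1.1, Remark 1.3 and Corollary 1.6]{BMP} for the GOE, written in edge variables. There is $\eta_0>0$ such that, for every $p\ge1$,
\begin{equation}\label{eq:local}
\Big\|\sum_{j=1}^N\frac1{\omega-a_j}-N^{1/3}m(z)\Big\|_{L^p}\le\frac{C_p}{\im\omega}
\end{equation}
whenever $z=2+\omega N^{-2/3}$ satisfies $|\re z|\le2$ and $0<\im z\le\eta_0$. In addition,
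\begin{equation}\label{eq:upper}
\PP(a_1>x)\le Ce^{-cx^{3/4}}\qquad(0\le x\le N^{2/3}).
\end{equation}

\subsubsection*{Sums over the spectrum}

All the sums in $\kappa_N$ can be controlled from a single point of the upper half plane. Define
\[
Y=\sum_{j\ge2}\frac1{\ii-a_j}-N^{1/3},\quad Y'=\sum_{j\ge2}\frac{n_j^2}{\ii-a_j}-N^{1/3},\quad W=(1+a_2^2)(1+|Y|+|Y'|),\quad \Delta=a_1-a_2 .
\]
It will matter that $W$ involves neither $a_1$ nor $n_1$.

\begin{lemma}\label{lem:sums}
Let $M$ and $\bg$ be arbitrary. Suppose that $c_j=1$ for all $j$, or that $c_j=n_j^2$ for all $j$. For $u>0$,
\begin{equation}\label{eq:sums}
\Big|\sum_{j\ge2}\frac{c_j}{a_2+u-a_j}-N^{1/3}\Big|\le3W\Big(u+\frac1u\Big),\qquad
\Big(\sum_{j\ge2}\frac{c_j}{(a_2+u-a_j)^2}\Big)^{1/2}\le W\Big(u+\frac1u\Big).
\end{equation}
In particular, $\kappa_N\le8N^{-1/3}W(\Delta+\Delta^{-1})$.
\end{lemma}

\begin{proof}
Let $Y_c$ be $Y$ or $Y'$ according to the choice of weights. Taking its imaginary part gives $\sum_{j\ge2}c_j|\ii-a_j|^{-2}\le|Y_c|$. Put $x=a_2+u$ and $A=|\ii-a_2|\ge1$. Since $|\ii-a_j|\le A+(a_2-a_j)$, we have
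\[
\frac1{x-a_j}\le\frac{A}{\min(u,1)}\cdot\frac1{|\ii-a_j|}\qquad(j\ge2).
\]
This proves the second bound. It also gives
\[
\sum_{j\ge2}c_j\Big|\frac1{x-a_j}-\frac1{\ii-a_j}\Big|=\sum_{j\ge2}\frac{c_j|x-\ii|}{(x-a_j)|\ii-a_j|}\le\frac{(A+u)A}{\min(u,1)}|Y_c|,
\]
which proves the first. For the last claim, take $u=\Delta$ and note that $w_j=N^{-1/3}(a_1-a_j)^{-1}$.
\end{proof}

\begin{lemma}\label{lem:moments}
In the Gaussian model, $a_1$, $a_2$ and $W$ are bounded in $L^p$ as $N\to\infty$, for every $p<\infty$.
\end{lemma}

\begin{proof}
By \eqref{eq:medge} and \eqref{eq:local}, $Y$ is bounded in every $L^p$. Given $M$, the difference $Y'-Y$ is a sum of independent centered terms. For $p\ge2$, Rosenthal's inequality bounds its conditional $p$th absolute moment by $C_p(\sum_{j\ge2}|\ii-a_j|^{-2})^{p/2}\le C_p|Y|^{p/2}$. So $Y'$ is also bounded in every $L^p$.

Let $1\le x\le N^{2/3}$ and $\omega=-x+\ii$. Then $-N^{1/3}\im m(z)\ge c\sqrt x$, so \eqref{eq:local} gives
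\[
\sum_{j=1}^N\frac1{1+(a_j+x)^2}\ge c\sqrt x-U_x,\qquad \|U_x\|_{L^p}\le C_p .
\]
If $a_2\le-2x$, the left side is at most $1+4|Y|$. Markov's inequality yields $\PP(a_2\le-2x)\le C_px^{-p}$ for every $p$. Together with \eqref{eq:upper}, this controls the moments of $\max(|a_1|,|a_2|)$ on the event that it is at most $2N^{2/3}$. The complement has probability $O(N^{-p})$ for every $p$. Its contribution is negligible by the Cauchy--Schwarz inequality, because $\|M\|$ has bounded moments.
\end{proof}

\subsubsection*{The top gap}

\begin{lemma}\label{lem:gap}
In the Gaussian model, let $\cF$ be the $\sigma$-field generated by $a_2,\dots,a_N,n_1,\dots,n_N$.
\begin{enumerate}
\item[(a)] $\PP(\Delta\le u\mid\cF)\le256\,W^2u^2$ for all $u>0$.
\item[(b)] For every $B\ge1$ there is $c_B>0$ such that, on $\{W\le B,\ a_2-a_3\ge1/B\}$,
\[
\PP(u/2\le\Delta\le u\mid\cF)\ge c_Bu^2\,\PP(\Delta\le B\mid\cF)\qquad(0<u\le1).
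\]
\item[(c)] $\EE r_1=\EE s_1=\frac12\EE\lambda_1=1+O(N^{-2/3})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The eigenvalue density is proportional to $\prod_{i<j}(\lambda_i-\lambda_j)e^{-N\sum\lambda_j^2/4}$. Given $\cF$, the density of $\Delta$ on $(0,\infty)$ is therefore proportional to $ue^{V(u)}$, where
\[
V'(u)=\sum_{j\ge3}\frac1{a_2+u-a_j}-N^{1/3}-\frac{a_2+u}{2N^{1/3}} .
\]
The function $V$ is concave, and \eqref{eq:sums} gives $|V'(1)|\le8W$.

(a) Put $u_0=1/(8W)$. Since $V'\ge-8W$ on $(0,1]$, we have $V(x)\le V(x')+1$ for $0<x\le x'\le u_0$. For $u\le u_0/2$ it follows that
\[
\PP(\Delta\le u\mid\cF)\le\frac{\int_0^uxe^{V(x)}\dd x}{\int_{u_0/2}^{u_0}xe^{V(x)}\dd x}\le\frac{4e}3\cdot\frac{u^2}{u_0^2}\le256\,W^2u^2 .
\]
For $u>u_0/2$ the claimed bound exceeds one.

(b) On the given event, $a_2+1-a_j\le(1+B)(a_2-a_j)$ for $j\ge3$. By \eqref{eq:sums}, $|V''|\le4B^2(1+B)^2+1$. Thus $V-V(1)$ is bounded on $(0,B]$ by a constant depending only on $B$. On this interval the density is comparable to a fixed multiple of $u$, which proves (b).

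(c) The function $ue^{V(u)}$ vanishes at $0$ and at $\infty$, so its derivative integrates to zero. This says that $\EE[\Delta^{-1}+V'(\Delta)\mid\cF]=0$. Since $\Delta^{-1}+V'(\Delta)=N^{1/3}(s_1-\lambda_1/2)$, we get $\EE s_1=\EE\lambda_1/2$. Finally, $\EE[r_1\mid M]=s_1$ and $\EE a_1=O(1)$.
\end{proof}

\subsection{The event on which the expansion holds}

Theorem \ref{thm:exp} applies on the event $\{\theta_N\le c\}$. The case $l=1$ of the next lemma bounds the probability of its complement.

\begin{lemma}\label{lem:event}
In the Gaussian model, for every $l\ge0$, all large $N$ and all $\delta>0$,
\[
\PP\big((1+|n_1|)^l\kappa_N>\delta\big)\le C_l\,N^{-2/3}\delta^{-2}.
\]
\end{lemma}

\begin{proof}
Let $x=N^{1/3}\delta/16$. By Lemmas \ref{lem:sums}, \ref{lem:moments} and \ref{lem:gap}(a),
\[
\PP(\kappa_N>\delta)\le\PP(W\Delta>x)+\PP(\Delta<W/x)\le x^{-2}\big(\EE[W^2\Delta^2]+256\,\EE W^4\big)\le Cx^{-2}.
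\]
Since $n_1$ is independent of $\kappa_N$, the general case follows by conditioning on $n_1$.
\end{proof}

\section{Proof of Theorems \ref{thm:sharp} and \ref{thm:exp}}\label{sec:proof}

The first two subsections prove Theorem \ref{thm:exp}. In them $M$ and $\bg$ are fixed, and $\theta_N$ is small enough that $\frac12\le r_1\le2$ and $\frac12\le q_N/(1-T)\le2$. Lemmas \ref{lem:tail} and \ref{lem:taylor}, proved in the next section, then apply.

\subsection{Expansion of the generating function}

Write $\Gamma(t)=\cosh(n_1\sqrt{q_N}\,\re t)$. Lemma \ref{lem:taylor} gives, for bounded complex $t$,
\begin{equation}\label{eq:JJk}
J(t)=J_k(t)+O\big(\theta_N^k\,\Gamma(t)\big).
\end{equation}
The case $k=1$ shows that $|J(t)|\le C\Gamma(t)$, and that $J(t)\ge c\Gamma(t)$ for real $t$. By \eqref{eq:JJk}, the same bounds hold for $J_k$ when $\theta_N$ is small. Therefore
\[
\frac{J(\beta H+\xi)}{J(\beta H)}=\frac{J_k(\beta H+\xi)}{J_k(\beta H)}+O\Big(\theta_N^k\,\frac{\Gamma(\beta H+\xi)}{\Gamma(\beta H)}\Big).
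\]
The function $\log\cosh$ is $1$-Lipschitz on $\R$, and $|n_1|\,|\sqrt{q_N}-\sqrt{1-T}|\le C\theta_N$. Hence $\Gamma(t)$ is comparable to $\Psi(\re t)$, and \eqref{eq:rep} yields \eqref{eq:allorders}.

Next, $|b_1(t)\phi_t'(q_N)|\le Cr_2(1+|n_1|)\Gamma(t)\le C\theta_N^2\Gamma(t)$. So \eqref{eq:JJk} with $k=2$ gives $J(t)=\phi_t(q_N)+O(\theta_N^2\Gamma(t))$, and the same argument proves \eqref{eq:second}. For real $|\xi|\le K$, the Lipschitz bound also gives $\Phi(\xi;r_1,q_N)=\Phi(\xi)(1+O(\theta_N))$. Thus $D_N^{\rm mgf}\le C\theta_N$.

\subsection{Total variation}

We work with the Hellinger distance $d(\mu,\mu')=\|\sqrt{\dd\mu}-\sqrt{\dd\mu'}\|_2$, so that tilting by $e^{\beta HX}$ does not cost a power of $\theta_N$. This metric does not increase under measurable maps. Its square is jointly convex, is at most the relative entropy, and is at most twice the total variation distance.

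Let $\mu^0$ be the zero-field law of $X$, and let $\bar\mu^0$ be the law with generating function $\Psi$. We claim that
\begin{equation}\label{eq:hell}
d(\mu^0,\bar\mu^0)\le C\theta_N .
\end{equation}

First we remove the weight $\phi_0(Q)$. The function $q^{-1/4}$ is Lipschitz on $[q_N/2,1]$, and Lemma \ref{lem:tail} controls the event $\{Q<q_N/2\}$. So $\bE(\phi_0(Q)^{1/2}-q_N^{-1/4})^2\le Cs_2$. After normalization, the weighted measure of Lemma \ref{lem:rep} is within Hellinger distance $C\sqrt{s_2}$ of $\bP$. Put $\widetilde Q=\max(Q,q_N/2)$. Chebyshev's inequality gives $\bP(\widetilde Q\ne Q)\le Cs_2$. Hence $\mu^0$ is within distance $C\sqrt{s_2}$ of the $\bP$-law of $L+\varsigma n_1\widetilde Q^{1/2}$.

Next we replace $\widetilde Q$ by $1-T$. Let $\mathbf e$ be the unit vector with entries $e_j=n_j\sqrt{w_j/r_1}$, and decompose $Z=G\mathbf e+Z^\perp$ orthogonally. Then $L=\sqrt{Tr_1}\,G$ and
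\[
L+\varsigma n_1\widetilde Q^{1/2}=\sqrt{Tr_1}\,(G+\rho)+\varsigma n_1\sqrt{1-T},\qquad \rho=\frac{\varsigma n_1(\widetilde Q^{1/2}-\sqrt{1-T})}{\sqrt{Tr_1}} .
\]
Fix $Z^\perp$ and $\varsigma$, and regard $\rho$ as a function of the standard Gaussian $G$. Where $Q>0$,
\[
|\partial_GQ|=2T\Big|\sum_jw_je_jZ_j\Big|\le2\Big(T\sum_jw_je_j^2\Big)^{1/2}(1-Q)^{1/2}\le2\sqrt{r_2/r_1}.
\]
So $\rho$ is Lipschitz with $|\rho'|\le C\theta_N\le\frac12$, and $G\mapsto G+\rho(G)$ is an increasing bijection. By a change of variables and Gaussian integration by parts, the relative entropy of $G+\rho$ with respect to $G$ is
\[
\bE_G\big[G\rho+\tfrac12\rho^2-\log(1+\rho')\big]=\bE_G\big[\tfrac12\rho^2+\rho'-\log(1+\rho')\big]\le\bE_G\big[\tfrac12\rho^2+(\rho')^2\big].
\]
The average of the right side over $Z^\perp$ and $\varsigma$ is $O(\theta_N^2)$, since $\bE\rho^2\le Cn_1^2(s_2+(s_1-1)^2)$. By convexity, deleting $\rho$ moves the law by at most $C\theta_N$. Finally, changing the Gaussian variance from $Tr_1$ to $T$ costs at most $C|r_1-1|$. This proves \eqref{eq:hell}.

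Now let $t=\beta H$. By \eqref{eq:rep} and the bounds on $J$ above, $\Psi_N(2t)\le C\Psi(2t)\le C\Psi(t)^2$. The Cauchy--Schwarz inequality gives
\[
\int e^{tx}\,\dd|\mu^0-\bar\mu^0|(x)\le d(\mu^0,\bar\mu^0)\big(2\Psi_N(2t)+2\Psi(2t)\big)^{1/2}\le C\theta_N\Psi(t).
\]
The measures $\mu_N$ and $\bar\mu_N$ are the normalizations of $e^{tx}\mu^0$ and $e^{tx}\bar\mu^0$, and the latter has mass $\Psi(t)$. Hence $D_N^{\rm tv}\le C\theta_N$, which completes the proof of Theorem \ref{thm:exp}. \qed

\subsection{The two-sided probability bound}

We prove Theorem \ref{thm:sharp}(a). For $\delta\le1$, Theorem \ref{thm:exp} shows that $D_N>\delta$ forces $\theta_N>c\delta$. The upper bound in \eqref{eq:sharp} now follows from Lemma \ref{lem:event}.

For the lower bound we use samples with a small gap. By Lemma \ref{lem:moments} and the convergence to the Airy process, we can fix $B\ge1$ so that the $\cF$-measurable event
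\[
\mathcal G=\{W\le B,\ a_2-a_3\ge1/B,\ n_2^2\ge1/B\}
\]
satisfies $\PP(\mathcal G\cap\{\Delta\le B\})\ge\frac12$ for large $N$. For a constant $\eta\in(0,1)$ to be chosen and $0<u\le1$, let
\[
\mathcal A_u=\mathcal G\cap\{u/2\le\Delta\le u\}\cap\{|n_1|\le\eta\}.
\]
Lemma \ref{lem:gap}(b) and the independence of $n_1$ give $\PP(\mathcal A_u)\ge c\eta u^2$.

On $\mathcal A_u$, compare $\sum_{j\ge2} n_j^2/(a_2+\Delta-a_j)$ term by term with $\sum_{j\ge2} n_j^2/(a_2+1-a_j)$. By \eqref{eq:sums},
\[
N^{1/3}(r_1-1)\ge n_2^2(\Delta^{-1}-1)-6W\ge B^{-1}(u^{-1}-1)-6B .
\]
Put $\gamma=N^{-1/3}/u$. If $u$ is smaller than a constant $u_1=u_1(B)$, this bound and Lemma \ref{lem:sums} give
\begin{equation}\label{eq:r1low}
\frac{\gamma}{2B}\le r_1-1\le\kappa_N\le24B\gamma .
\end{equation}

Take $\xi\in\{K,\ii\}$, so that $H\xi+T\xi^2/2\ne0$. For small $\eta$, both $|\Phi(\xi)|$ and $\Phi(\re\xi)$ are bounded above and below on $\mathcal A_u$. Since $\log\cosh z=z^2/2+\cdots$ is even and analytic near $0$, for small $\gamma$ we have
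\[
\frac{\Phi(\xi;r_1,q_N)}{\Phi(\xi)}=\exp\Big((r_1-1)\big(H\xi+T\xi^2/2\big)+O(\eta^2\kappa_N)\Big).
\]
By \eqref{eq:r1low}, we can fix $\eta$ so that the second term in the exponent has at most half the modulus of the first. Apply \eqref{eq:second} with $\max(K,1)$ in place of $K$. It gives $|\langle e^{\xi X}\rangle-\Phi(\xi)|\ge c\gamma-C\gamma^2$.

The choice $\xi=K$ bounds $D_N^{\rm mgf}$ from below. The choice $\xi=\ii$ bounds $D_N^{\rm tv}$ from below, since $|e^{\ii x}|=1$. So there are constants $c_1,\gamma_1>0$ such that $D_N\ge c_1\gamma$ on $\mathcal A_u$ whenever $u<u_1$ and $\gamma\le\gamma_1$. Fix $C_1>\max(1/c_1,1/u_1)$. Given $N^{-1/3}\le\delta\le\gamma_1/C_1$, choose $u=N^{-1/3}/(C_1\delta)$. Then $D_N>\delta$ on $\mathcal A_u$, and $\PP(\mathcal A_u)\ge cN^{-2/3}\delta^{-2}$. \qed

\subsection{The limit of the correction}

We prove Theorem \ref{thm:sharp}(b). Let $\Xi_N=N^{1/3}(s_1-1)$ and $\Xi_N'=N^{1/3}(r_1-1)$, so that $q_N=1-T-TN^{-1/3}\Xi_N$. We have
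\[
\partial_r\log\Phi=H\xi+\frac{T\xi^2}2,\qquad \partial_q\log\cosh(tn_1\sqrt q)=\frac{tn_1\sqrt q\,\tanh(tn_1\sqrt q)}{2q}.
\]
By \eqref{eq:second}, Lemma \ref{lem:event} and Taylor's formula, it suffices to show that $(n_1,\Xi_N,\Xi_N')\Rightarrow(\nu_1,\Xi,\Xi')$.

Let $\Xi'_y$ be the expression in braces in \eqref{eq:Xi}, and let $\Xi'_{N,y}$ be the same expression formed from $(a_j,n_j)_{j\le N}$. Define $\Xi_y$ and $\Xi_{N,y}$ likewise. The estimates below also hold for the unprimed variables, with $n_j^2$ replaced by $1$. For $y\ge1$, the imaginary parts of \eqref{eq:medge} and \eqref{eq:local} give
\begin{equation}\label{eq:count}
\limsup_{N\to\infty}\EE\sum_j\frac1{y^2+a_j^2}\le Cy^{-1/2}.
\end{equation}
By Fatou's lemma, the same bound holds for the $\alpha_j$. Moreover,
\[
\Xi_N'-\Xi_{N,y}'=\re\Big(\sum_{j\ge2}\frac{n_j^2-1}{\ii y-a_j}+\sum_{j\ge2}\frac1{\ii y-a_j}-N^{1/3}+\sqrt{\ii y}\Big).
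\]
We bound the second moment of the first sum by \eqref{eq:count}, and that of the remaining terms by \eqref{eq:medge} and \eqref{eq:local}. This yields
\begin{equation}\label{eq:approx}
\limsup_{N\to\infty}\|\Xi_N'-\Xi_{N,y}'\|_{L^2}\le Cy^{-1/4}.
\end{equation}

Now fix $y$. If $a_k\le-R$ and $|a_1|\le R/2$, then for $j>k$ the $j$th summand of $\Xi'_{N,y}$ has modulus at most
\[
\frac{n_j^2\,|\ii y-a_1|}{(a_1-a_j)|\ii y-a_j|}\le\frac{4n_j^2\,|\ii y-a_1|}{R^2+a_j^2}.
\]
Take $R$ large and then $k$ large. By \eqref{eq:count}, the sum over $j>k$ is small in probability, uniformly for large $N$, and the same is true for $\Xi'_y$. The convergence of $(a_1,\dots,a_k)$ therefore implies $(n_1,\Xi_{N,y},\Xi'_{N,y})\Rightarrow(\nu_1,\Xi_y,\Xi'_y)$, jointly for finitely many $y$.

By \eqref{eq:approx} and Fatou's lemma, $\|\Xi'_y-\Xi'_{y'}\|_{L^2}\le Cy^{-1/4}$ for $y'\ge y$. Hence the limits defining $\Xi$ and $\Xi'$ exist. Letting $y\to\infty$ in \eqref{eq:approx} gives the required joint convergence. \qed

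\subsection{The magnetization}

We prove Corollary \ref{cor:mag}. On the circle $|\xi|=(1+|n_1|)^{-1}$ we have $\Phi(\re\xi)\le C$. Cauchy's estimate applied to \eqref{eq:second} gives the first claim.

For \eqref{eq:avg}, put $\Theta=(1+|n_1|)^2\kappa_N$ and
\[
\Lambda=H(r_1-1)-T\,\partial_q\mathfrak m(1,1-T)\,(s_1-1).
\]
Then $|\Lambda|\le C\Theta$. Also $\EE\Lambda=O(N^{-2/3})$, by Lemma \ref{lem:gap}(c) and the independence of $n_1$ and $s_1$. On $\{\Theta\le c\}$, the first claim and Taylor's formula give
\[
\langle X\rangle-\mathfrak m(1,1-T)-\Lambda=O(\Theta^2).
\]
Lemma \ref{lem:event}, integrated over $\delta$, shows that
\[
\EE[\Theta^2;\Theta\le c]\le CN^{-2/3}\log N,\qquad \PP(\Theta>c)+\EE[\Theta;\Theta>c]\le CN^{-2/3}.
\]
Finally, let $U$ be $|\langle X\rangle|$ or $|\mathfrak m(1,1-T)|$. In both cases $\EE e^U\le C$; in the first this follows from \eqref{eq:expmom} and Jensen's inequality. Thus $\EE[U;\Theta>c]\le\PP(\Theta>c)\log N+C/N$. Adding these estimates proves \eqref{eq:avg}. \qed

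\section{Integral approximation lemmas}\label{sec:int}

Here we justify the Taylor expansion of $\phi_t(Q)$ inside $J(t)$. The obstacle is the singularity of $\phi_t$ at $0$, which we remove by integrating over $Z_2$ first. Fix $q_0,K'>0$, write $v=\sqrt{s_2}$, and assume that
\begin{equation}\label{eq:hyp}
\lambda_1>\lambda_2,\qquad q_N\ge q_0,\qquad r_1\le2 .
\end{equation}
Constants in this section depend only on $T,q_0,K'$ and $k$.

\begin{lemma}\label{lem:tail}
Under \eqref{eq:hyp}, for real $|\tau|\le K'$,
\begin{equation}\label{eq:tailbounds}
\bE\,e^{|Q-q_N|/(4v)}\le3,\qquad \bE\big[e^{\tau L}Q^{-1/2};\ 0<Q<q_N/2\big]\le Ce^{-c/v}.
\end{equation}
\end{lemma}

\begin{proof}
For $x=\pm1/(4v)$ we have $|2xTw_j|\le\frac12$. Therefore
\[
\log\bE e^{x(Q-q_N)}=\tfrac12\sum_j\big(2xTw_j-\log(1+2xTw_j)\big)\le2x^2T^2s_2\le\tfrac18,
\]
and the first bound follows.

For the second, write $Q=Q'-Tw_2Z_2^2$ and $L=L'+\sqrt{Tw_2}\,n_2Z_2$, and condition on $Z_3,\dots,Z_N$. Since $w_2n_2^2\le r_1\le2$,
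\[
\exp\big(\tau\sqrt{Tw_2}\,n_2z-z^2/2\big)\le Ce^{-z^2/4}\qquad(z\in\R).
\]
If $Q<q_N/2$, then either $Q'<3q_N/4$ or $Z_2^2\ge q_N/(4Tw_2)\ge q_0/(4v)$. Moreover, for every $Q'>0$,
\[
\int_{Tw_2z^2<Q'}\frac{\dd z}{\sqrt{Q'-Tw_2z^2}}=\frac{\pi}{\sqrt{Tw_2}}\le\frac\pi{Tv},
\]
because $v^2\le w_2s_1\le w_2/T$. The second expectation in \eqref{eq:tailbounds} is thus at most
\[
\frac Cv\,\bE\Big[e^{\tau L'}\big(\mathbf 1_{\{Q'<3q_N/4\}}+e^{-q_0/(16v)}\big)\Big].
\]
Since $Q\le Q'$, the first bound gives $\bP(Q'<3q_N/4)\le3e^{-q_0/(16v)}$. Also $\bE e^{2\tau L'}\le C$. The Cauchy--Schwarz inequality now gives the bound $Cv^{-1}e^{-c/v}$, and decreasing $c$ absorbs the factor $v^{-1}$.
\end{proof}

\begin{lemma}\label{lem:taylor}
Let $k\ge1$ and $\vartheta=(1+|n_1|)v$. There are $c,C>0$ such that, if \eqref{eq:hyp} holds and $\vartheta\le c$, then for complex $|t|\le K'$,
\[
|J(t)-J_k(t)|\le C\vartheta^k\,\Gamma(t),\qquad \Gamma(t)=\cosh(n_1\sqrt{q_N}\,\re t).
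\]
\end{lemma}

\begin{proof}
For small $x$, Gaussian integration gives
\[
\bE\,e^{tL+x(Q-q_N)}=\prod_{j\ge2}\frac{e^{xTw_j}}{\sqrt{1+2xTw_j}}\exp\Big(\frac{Tt^2n_j^2w_j}{2(1+2xTw_j)}\Big)=e^{Tr_1t^2/2}\sum_{j\ge0}b_j(t)x^j ,
\]
where the last step is the definition \eqref{eq:bj}. Let $P$ be the Taylor polynomial of $\phi_t$ at $q_N$ of degree $k-1$. Comparing coefficients shows that $J_k(t)=e^{-Tr_1t^2/2}\bE[e^{tL}P(Q)]$. With $\tau=\re t$, it remains to prove
\begin{equation}\label{eq:rem}
\bE\big[e^{\tau L}|\phi_t(Q)-P(Q)|\big]\le C\vartheta^k\,\Gamma(t).
\end{equation}

Both $|\cosh z|$ and $|\sinh z|$ are at most $\cosh\re z$. So for $q\in[q_N/2,1]$ and $j\le k$,
\[
|\phi_t^{(j)}(q)|\le C(1+|n_1|)^j\,e^{C|n_1||q-q_N|}\,\Gamma(t).
\]
Put $U=|Q-q_N|/v$. On $\{Q\ge q_N/2\}$, Taylor's theorem gives $|\phi_t(Q)-P(Q)|\le C\vartheta^kU^ke^{C\vartheta U}\Gamma(t)$. If $C\vartheta\le1/16$, then $U^ke^{C\vartheta U}$ is bounded in $L^2(\bP)$ by \eqref{eq:tailbounds}. So is $e^{\tau L}$. This event therefore contributes at most $C\vartheta^k\Gamma(t)$.

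On $\{Q<q_N/2\}$ we use $|\phi_t(Q)|\le\phi_0(Q)\Gamma(t)$ and $|P(Q)|\le C(1+U)^k\Gamma(t)$. Here $U>q_0/(2v)$, so \eqref{eq:tailbounds} and the Cauchy--Schwarz inequality bound both contributions by $Ce^{-c/v}\Gamma(t)$. This proves \eqref{eq:rem}.
\end{proof}

\section{Applying the method to other couplings and fields}\label{sec:univ}

\subsection{Proof of Theorem \ref{thm:criterion}}

Statement (iii) says that $w_2\to0$ and $s_1\to1$, and it implies $s_2\le w_2s_1\to0$. Given $M$, the variable $r_2$ has mean $s_2$, and $r_1$ has mean $s_1$ and variance $2s_2$. Hence $\theta_N\to0$ in probability, and Theorem \ref{thm:exp} gives (ii).

Next, by the Cauchy--Schwarz inequality,
\[
|\langle e^{\xi X}\rangle-\Phi(\xi)|^2\le2D_N^{\rm tv}\big(\langle e^{2\xi X}\rangle+\Phi(2\xi)\big).
\]
The last factor is tight by \eqref{eq:expmom}, and so is $1/\Phi(\xi)$. Thus (ii) implies (i).

Now assume (i), and put $q=1-T$. We recover the top coordinate $y_1$ by averaging over the field, a device familiar from the theory of random projections \cite{DF}. Taking $\xi=t-\beta H$ and $\xi=-\beta H$ in \eqref{eq:tilt} shows that $\Psi_N(t)/\Psi(t)\to1$ in probability for every real $t$. The variables $e^{n_1}\Psi_N(t)$ and $e^{n_1}\Psi(t)$ are bounded in $L^2$ by Jensen's inequality, so the difference of their means tends to zero. For fixed $M$ and $\spin$, the variables $n_1$ and $X$ are jointly Gaussian with unit variances and covariance $y_1$. Therefore
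\[
\EE[e^{n_1}\Psi_N(t)]=e^{(1+t^2)/2}\,\EE\langle\cosh ty_1\rangle_0,\qquad \EE[e^{n_1}\Psi(t)]=e^{(1+t^2)/2}\cosh t\sqrt q .
\]
Using $t=1,2$ and $\cosh2y=2\cosh^2y-1$, we get $\EE\langle(\cosh y_1-\cosh\sqrt q)^2\rangle_0\to0$. Hence
\begin{equation}\label{eq:cond}
\langle|y_1^2-q|\rangle_0\to0
\end{equation}
in probability. By passing to almost surely convergent subsequences, it suffices to derive (iii) for a deterministic sequence of matrices satisfying \eqref{eq:cond}.

Condition on $y_3,\dots,y_N$ and write $(y_1,y_2)=\varrho(\cos\psi,\sin\psi)$, where $\varrho\le1$. The density of $\psi$ is proportional to $\exp(-\frac\beta2N(\lambda_1-\lambda_2)\varrho^2\sin^2\psi)$. Since $y_1^2\le\cos^2\psi$,
\[
\langle\mathbf 1_{\{y_1^2\le q/2\}}\rangle_0\ge c\,e^{-\beta N(\lambda_1-\lambda_2)/2}.
\]
So \eqref{eq:cond} forces $N(\lambda_1-\lambda_2)\to\infty$.

Suppose that $s_1\to\ell\in[0,\infty]$ along a subsequence. If $\ell<\beta$, then $s_2\to0$ and $q_N\to1-T\ell>0$. We apply Lemmas \ref{lem:rep} and \ref{lem:taylor} with $\bg=0$, which does not affect $\langle\cdot\rangle_0$, and obtain
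\begin{equation}\label{eq:condlim}
\langle y_1^2\rangle_0=\frac{\bE\sqrt{\max(Q,0)}}{J(0)}\to1-T\ell .
\end{equation}
Together with \eqref{eq:cond}, this gives $\ell=1$. If $\ell\ge\beta$, increase $\lambda_1$ until $s_1=(1+\beta)/2$. This decreases $w_2$. It also multiplies the Gibbs weight by an increasing function of $y_1^2$, so it cannot decrease $\langle y_1^2\rangle_0$. By \eqref{eq:condlim}, the new value of $\langle y_1^2\rangle_0$ tends to $q/2$, which contradicts \eqref{eq:cond}. Thus $s_1\to1$. \qed

\subsection{Proof of Theorem \ref{thm:wigner}: sufficiency and rates}

We use three results from the literature.
\begin{itemize}
\item Under \eqref{eq:tail}, $(a_1,\dots,a_k)\Rightarrow(\alpha_1,\dots,\alpha_k)$ for every $k$ \cite[Theorem 1.2]{LY}.
\item Let $\widetilde M$ be symmetric, with independent centered entries on and above the diagonal that are bounded by $N^{-\ep'}$ for some $\ep'>0$. Suppose that $\EE\widetilde M_{ii}^2\le C/N$ and that, for $i\ne j$,
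\[
\EE\widetilde M_{ij}^2=N^{-1},\qquad\EE|\widetilde M_{ij}|^3\le CN^{-3/2},\qquad\EE\widetilde M_{ij}^4\le CN^{-2}\log N .
\]
Then, with probability tending to one, $\|\widetilde M\|\le3$ and $\mathcal D(\widetilde M)\le N^{o(1)}$ \cite[Theorem 3.6]{LY}. Here $\mathcal D$ is the uniform distance between the eigenvalue counting function and $N$ times the semicircle distribution function.
\item In case (3), for deterministic unit vectors $\mathbf v$ and $z_0=2+\ii N^{-2/3}$, we have $\mathbf v\cdot(z_0-M)^{-1}\mathbf v=m(z_0)+\OP(N^{-1/3+\ep})$ for every $\ep>0$. This is a special case of the isotropic law \cite[Theorem 2.12]{BEKYY}.
\end{itemize}

Condition \eqref{eq:tail} holds in all three cases, so $a_1$, $a_2$ and $\Delta^{-1}$ are tight. By Lemma \ref{lem:sums} and Theorem \ref{thm:exp}, it suffices to show that $Y$, $Y'$ and $n_1$ are $\OP(N^\ep)$ for every $\ep>0$.

Fix a small $\ep>0$, and obtain $\widehat M$ from $M$ by setting to zero all entries larger than $N^{-\ep}$ in modulus. The expected number of such entries is $O(N^{4\ep})$, so $M-\widehat M$ has rank $\OP(N^{4\ep})$. Integrating the tail bound, and using the finite variance on the diagonal, we find
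\[
\|\EE\widehat M\|=O(N^{-1+3\ep}),\qquad N\Var\widehat M_{12}=1+O(N^{-1+2\ep}).
\]
The same integration shows that $\widetilde M=(\widehat M-\EE\widehat M)/(N\Var\widehat M_{12})^{1/2}$ satisfies the conditions above with $\ep'=\ep/2$. Thus $\|\widehat M-\widetilde M\|=\OP(N^{-1+3\ep})$. Since the semicircle density is bounded, Weyl's inequality gives $\mathcal D(\widehat M)=\OP(N^{3\ep})$. Interlacing then gives $\mathcal D(M)=\OP(N^{4\ep})$.

Let $\mathcal R=(\ii-N^{2/3}(M-2))^{-1}=N^{-2/3}(z_0-M)^{-1}$. Integration by parts gives $|\tr\mathcal R-N^{1/3}m(z_0)|\le\pi\mathcal D(M)$. By \eqref{eq:medge}, $Y=\OP(N^{4\ep})$.

It remains to control $\widehat Y=\bg\cdot\mathcal R\bg-N^{1/3}$. Indeed, its imaginary part gives $n_1^2\le(1+a_1^2)|\widehat Y|$, and $|Y'-\widehat Y|\le n_1^2$. In case (3), the isotropic law gives $\widehat Y=\OP(N^\ep)$. In case (1),
\[
\EE\big[|\bg\cdot\mathcal R\bg-\tr\mathcal R|^2\,\big|\,M\big]\le2\sum_{i,j}|\mathcal R_{ij}|^2=2\sum_j\frac1{1+a_j^2}\le2(1+|Y|),
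\]
so $\widehat Y=\OP(N^{4\ep})$. The same inequality holds for a vector of i.i.d.\ fair signs independent of $M$. To reduce case (2) to this, let $S$ be an independent diagonal matrix of i.i.d.\ fair signs. Replacing $(M,\bg)$ by $(SMS,S\bg)$ leaves $\widehat Y$ unchanged. Since $\zeta$ is symmetric, $SMS$ has the law of $M$ and is independent of $S$.

As $\ep$ was arbitrary, the stated rates follow. Case (1) also shows that \eqref{eq:tail} is sufficient. \qed

\subsection{Proof of Theorem \ref{thm:wigner}: necessity}

Suppose that \eqref{eq:tail} fails. We find a sequence of dimensions along which $\lambda_1-\lambda_2\ge2$ with probability bounded below. On that event $s_1\le\frac12$, so statement (iii) fails.

Let $F(x)=\PP(|\zeta|\ge x)$. No regularity of $F$ is assumed, so we first select suitable scales, in the manner of P\'olya peaks. There are $c_0\in(0,1]$ and $z_k\to\infty$ with $z_k^4F(z_k)\ge c_0$. Let $x=x_k$ maximize the upper semicontinuous function $y^5F(y)$ on $[0,z_k]$. Then $x^5F(x)\ge c_0z_k$, so $x\to\infty$ and
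\begin{equation}\label{eq:peak}
x^4F(x)\ge c_0,\qquad F(y)\le(x/y)^5F(x)\quad(0<y\le x).
\end{equation}
For a constant $\eta\in(0,\frac14]$ to be chosen, set $N=\lfloor\eta^2(c_0/F(x))^{1/2}\rfloor$. Then $N\to\infty$, and for large $k$,
\[
\sqrt N\le\eta x,\qquad \tfrac12c_0\eta^4\le N^2F(x)\le\eta^4,\qquad N^2F(\eta x)\le\eta^{-1}.
\]

Let $\mathcal B$ be the event that exactly one entry of $\sqrt NM$ above the diagonal has modulus at least $x$, and all the others have modulus less than $\eta x$. Then
\[
\PP(\mathcal B)=\tbinom N2F(x)\big(1-F(\eta x)\big)^{\binom N2-1}\ge c(\eta)>0 .
\]
Condition on $\mathcal B$ and on the position and value of the large entry. The other entries above the diagonal are then independent copies of $\zeta'$, whose law is that of $\zeta$ given $|\zeta|<\eta x$. Fill the exceptional position with one more independent copy, and call the resulting symmetric matrix with zero diagonal $A$. Then
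\[
\sqrt NM=A+A_{\rm diag}+A_{\rm big},
\]
where $A_{\rm diag}$ is the diagonal part and $A_{\rm big}$ has eigenvalues $b,0,\dots,0,-b$ with $b\ge(1-\eta)x$. The finite variance of the diagonal entries implies $\|A_{\rm diag}\|/\sqrt N\to0$ in probability.

We claim that $\EE\|A\|\le C\sqrt\eta\,x$ for large $k$. Here and below, $C$ does not depend on $\eta$. We have $\EE\zeta'^2\le2$ and $|\EE\zeta'|\le2/(\eta x)$, so $\|\EE A\|\le2\eta x$. For $p\in\{6,12\}$, \eqref{eq:peak} gives
\[
\EE|\zeta'|^p\le2\int_0^{\eta x}py^{p-1}F(y)\,\dd y\le C\eta^{p-1}x^pN^{-2}.
\]
In particular $\EE\zeta'^4\le(\EE\zeta'^2\,\EE\zeta'^6)^{1/2}\le Cx^3/N$.

Let $A'$ be an $N\times N$ matrix of independent copies of $\zeta'$, and let $\Sigma_i$ be the squared Euclidean norm of its $i$th row. By Rosenthal's inequality, for large $k$,
\[
\EE\max_i|\Sigma_i-\EE\Sigma_i|^6\le CN\big(N\EE\zeta'^{12}+(N\EE\zeta'^4)^3\big)\le C(\eta^{11}x^{12}+x^{11})\le C\eta^{11}x^{12}.
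\]
As $\EE\Sigma_i\le2\eta^2x^2$, we get $\EE\max_i\Sigma_i\le C\eta x^2$. Centering changes each row norm by at most $2$. Seginer's theorem \cite{Seg} states that the expected norm of a matrix with i.i.d.\ centered entries is at most an absolute constant times the sum of the expected largest row norm and the expected largest column norm. Hence $\EE\|A'-\EE A'\|\le C\sqrt\eta\,x$.

To return to the symmetric matrix we use the standard decoupling argument. Let $\Pi$ be a uniformly random coordinate projection. Since $A$ has zero diagonal,
\[
A-\EE A=4\,\EE_\Pi\big[\Pi(A-\EE A)(I-\Pi)\big].
\]
For fixed $\Pi$, the matrix in brackets has the law of $\Pi(A'-\EE A')(I-\Pi)$. So $\EE\|A-\EE A\|\le4\EE\|A'-\EE A'\|$, which proves the claim.

By Markov's inequality, we can now fix $\eta$ so that $\|A+A_{\rm diag}\|\le x/8$ with conditional probability at least $\frac12$ for large $k$. In that case Weyl's inequality gives
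\[
\sqrt N(\lambda_1-\lambda_2)\ge(1-\eta)x-\frac x4\ge\frac x2\ge2\sqrt N .
\]
Thus $\PP(\lambda_1-\lambda_2\ge2)\ge c(\eta)/2$ along our sequence, and Theorem \ref{thm:wigner} is proved. \qed

\end{document}
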